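# One Bit of Memory Suffices for Near-Optimal Mixing of Exploration Policies on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an agent that samples the $m$ regions of an unknown environment with prescribed positive frequencies $\mu$. In one step it can only stay in place or cross an edge of a known, connected, undirected graph. The design objective is to make its trajectory mix quickly. Every stationary finite-memory policy needs $\Omega(1/\Phi^\star)$ steps to mix, where $\Phi^\star$ is the best conductance that the graph allows, and memoryless policies can be quadratically slower. We prove that a single bit of memory closes this gap up to logarithms. For every such graph and every $\mu$, some one-bit policy has relaxation time $(\log m)^{O(1)}/\Phi^\star$, and its mixing time is larger by at most a factor $O(\log(1/\mu_{\min}))$. As a consequence, every irreducible lazy reversible Markov chain has a lift with three copies per state that attains the Chen–Lovász–Pak conductance bound up to such factors. The proof rests on a new decomposition of arbitrary weighted graphs. The results establish existence: the power of the logarithm is large, and we do not give a polynomial-time construction.

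**Keywords:** Experiment Design, Fastest Mixing Markov Chain, Lifted Markov Chains, Finite-Memory Policies

## 1. Introduction

An autonomous agent that estimates the safety of its surroundings collects its data along one trajectory. Raghavan and Johansson (2026) proposed to design this trajectory by assigning a visiting frequency to each region and then minimizing the mixing time among the policies with those frequencies. Their agent can move between any two regions in one step, so the optimal chain has rank one and produces independent positions. A physical agent can only move to a neighboring region. Under this constraint, the attainable speed depends on the geometry and on what the agent remembers.

The fastest reversible chain on a graph can be found by semidefinite programming (Boyd et al., 2004), and its geometric limits were studied by Olesker-Taylor and Zanetti (2022). Such a chain may need about $1/\Phi^2$ steps to mix, where $\Phi$ is its conductance. Diaconis et al. (2000) showed that one bit, the direction of travel, removes the square on a path. Two-copy samplers have since become a standard device (Turitsyn et al., 2011), and tools for analyzing lifted walks continue to be developed (Eberle and Lörler, 2026). For general graphs, Chen et al. (1999) proved that a lift, that is, a chain with added memory, can mix in $\widetilde O(1/\Phi)$ steps and cannot do better. Their lift remembers an entire route. Jung et al. (2010) asked for the smallest lift with this speed and reduced the number of transitions to $\widetilde O(|E|/\Phi)$, where $E$ is the edge set. To our knowledge this is the best published bound. Faster convergence is possible in models that allow post-selection or a chosen initial memory state (Jung et al., 2010; Apers et al., 2017). We allow neither.

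We determine how much memory is needed. On every connected undirected graph, for every positive target distribution, one bit gives a relaxation time within a factor $(\log m)^{O(1)}$ of the best that any finite memory can achieve (Theorem 11). Zero bits do not. The policy has $2m$ states and $O(|E|)$ transitions, and it uses no edge more often than a given reversible chain does. If that chain is lazy, a third copy of each state reproduces its edge flows exactly (Corollary 12). Unlike in the usual two-copy samplers, the two copies are in general not time reversals of each other.

The construction arranges the regions in a ring of clusters, each of which makes the agent forget a little about its starting point. It borrows from work on routing and graph minors:

- The forgetting step adapts the cut-matching game of Khandekar et al. (2009).
- Playing one round of that game in each of several disjoint clusters is due to Chuzhoy (2012) and Chuzhoy and Li (2016).
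- The ring is an analogue of the path-of-sets system of Chekuri and Chuzhoy (2016).
- Chuzhoy (2016) built such systems in graphs of maximum degree three by repeatedly splitting a cluster at constant loss.

The main new step is a splitting theorem for arbitrary weights and degrees in which the two parts exhaust the cluster and every vertex remains well connected to its own part (Proposition 5). No memory is then spent on traveling between clusters or on reaching the rest of the graph.

Section 2 states the model and the design problems. Section 3 proves the decomposition and defines the policy. Section 4 analyzes its speed and sample complexity, and Section 5 lists what is not addressed.

## 2. Problem Formulation

Subsection 2.1 describes the agent and the measures of speed, and subsection 2.2 poses the two problems.

### 2.1. Model

The regions are the vertices of a connected undirected graph $G=(V,E)$, with $|V|=m\ge2$. At time $t$ the agent is in region $X_t$ and receives a Bernoulli observation whose unknown mean $p_{X_t}$ is the safety parameter of that region. Given the position, the observation is independent of the past. The desired frequencies form a probability vector $\mu$ with smallest entry $\mu_{\min}>0$.

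**Definition 1** *A policy with $k$ memory states is an irreducible transition matrix $\widehat P$ on $V\times\{0,\dots,k-1\}$ such that the position either stays fixed or crosses an edge of $G$ at each step, and the stationary distribution $\widehat\mu$ has marginal $\mu$ on $V$. The resulting chain is denoted by $\widehat X_t$.*

The stationary policies of Raghavan and Johansson (2026) also read the latest observation. Averaging over that observation shows that their position process is itself a Markov chain, so they correspond to $k=1$.

Let $\Pi f=\sum_s\widehat\mu(s)f(s)$, and let $\|\cdot\|$ denote the norm of $L^2(\widehat\mu)$ and the associated operator norm. The relaxation and mixing times are

$$\tau_{\rm rel}=\min\{t:\|\widehat P^t-\Pi\|\le\tfrac12\},\qquad \tau_{\rm mix}=\min\{t:\max_s\|\widehat P^t(s,\cdot)-\widehat\mu\|_{\rm TV}\le\tfrac14\}.$$

Every eigenvalue other than $1$ has modulus at most $2^{-1/\tau_{\rm rel}}$, so the spectral gap is at least $1/(2\tau_{\rm rel})$. Testing the operator on point masses gives

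$$\left|\frac{\widehat P^t(s,s')}{\widehat\mu(s')}-1\right|\le\frac12\quad\text{for }t=\tau_{\rm rel}\left\lceil\log_2\frac2{\widehat\mu_{\min}}\right\rceil. \tag{1}$$

In particular, this $t$ bounds $\tau_{\rm mix}$.

### 2.2. Problem Description

A *capacity* is a symmetric function $c\ge0$ on $V\times V$ that vanishes on the diagonal and on non-edges and satisfies $\sum_v c(u,v)\le\mu(u)$. Capacities are exactly the off-diagonal flows $\mu(u)P(u,v)$ of $\mu$-reversible chains on $G$. Write $c(S,S')=\sum_{u\in S,v\in S'}c(u,v)$, and set

$$\Phi(c)=\min_{0<\mu(S)\le1/2}\frac{c(S,V\setminus S)}{\mu(S)}\le 1,\qquad \Phi^\star=\max_c\Phi(c).$$

**Problem 1** *Find the smallest $k$ such that, for every $G$ and $\mu$, some policy with $k$ memory states has relaxation time within a factor $(\log m)^{O(1)}$ of that of the best finite-memory policy.*

**Problem 2** *Given accuracies $\beta_v\in(0,1]$ and $\delta\in(0,1)$, bound the number of steps this policy needs to estimate every $p_v$ within $\beta_v$ with probability at least $1-\delta$.*

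## 3. Algorithm

We first show how to split one cluster into two. We then build the ring and define the policy on it. Fix a capacity $c$ with $\Phi=\Phi(c)>0$. A *measure* is a nonnegative function on $V$, and $|g|$ is the total mass of $g$.

**Definition 2** *A measure $g$ supported in $Z\subseteq V$ is linked in $Z$ if*

$$c(S,Z\setminus S)\ge\min\{g(S),g(Z\setminus S)\}\quad\text{for all }S\subseteq Z.$$

*A routing of a measure $s$ to a measure $t$ in $Z$ is a family of weighted paths in $Z$, possibly of length zero, whose starting points have total weights $s$, whose endpoints have total weights $t$, and which puts weight at most $c(u,v)$ on each pair $\{u,v\}$.*

We use three facts.

- **(L1)** Linkedness is preserved when $g$ decreases, or when $Z$ or $c$ increases.
- **(L2)** By the max-flow min-cut theorem, measures $s,t$ of equal mass admit a routing in $Z$ if and only if $s(S)-t(S)\le c(S,Z\setminus S)$ for all $S\subseteq Z$. This holds whenever $s,t\le g$ and $g$ is linked in $Z$.
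- **(L3)** If $s$ can be routed to $t$ in $Z$ and $t$ is linked in $Z$, then $s/2$ is linked in $Z$. Indeed, on either side of a cut, $s$ exceeds $t$ by at most the capacity of the cut.

The following constants are not optimized:

$$K=10^{-3},\quad \alpha=\tfrac1{34},\quad \eta=10^{-6},\quad \theta=\tfrac{\eta^2}{25},\quad \kappa_0=\tfrac{\theta\eta}2,\quad \kappa=\tfrac{\kappa_0}{108}.$$

The next two lemmas hold for any symmetric nonnegative weights $c$, under the following assumption.

**(A)** The measures $a,b$ have mass one, and $\rho=a+b$ is linked in $Z$. Every vertex of $Z$ lies in a set $S\subseteq Z$ with $d(S)\le\eta$, where $d(S)=c(S,Z\setminus S)+\rho(S)$.

For $v\in U\subseteq Z$, let $o_U(v)=c(v,Z\setminus U)+\rho(v)$. The first lemma is a weighted version of the contraction and random partition argument of Chuzhoy (2012). Its second conclusion is a form of the bandwidth property of Räcke (2002).

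**Lemma 3** *Under (A), there are disjoint sets $U_1,U_2\subseteq Z$ such that, for $U\in\{U_1,U_2\}$:*

*(i) $d(S)>2K$ whenever $U\subseteq S\subseteq Z$;*

*(ii) $\alpha t$ is linked in $U$ for every measure $t\le o_U$ on $U$ with $|t|\le K$.*

**Proof** Call $S$ *small* if $d(S)\le2K$. Counting edges gives

$$d(S\setminus S')+d(S'\setminus S)\le d(S)+d(S'). \tag{2}$$

The small sets cover $Z$. If two members of a cover overlap, (2) lets us remove the overlap from one of them and keep it small. Hence $Z$ has a partition into small sets. Choose one, $\mathcal P$, that minimizes $D=\sum_{C\in\mathcal P}d(C)$, and note that $D\ge|\rho|=2$.

Each part has $\rho(C)\le1$, so linkedness gives $c(C,Z\setminus C)\ge d(C)/2$. The total weight $I$ between distinct parts is therefore at least $D/4\ge1/2$.

Color the parts independently and uniformly with colors $1$ and $2$. Let $I_i$ be the weight between distinct parts of color $i$. Its mean is $I/4$, and its variance is at most $\frac14\sum_Cc(C,Z\setminus C)^2\le KI$. By Chebyshev's inequality, $\mathbb P(I_i<I/8)\le64K/I<1/2$. Fix a coloring with $I_1,I_2\ge I/8\ge D/32$, and let $W_i$ be the union of the parts of color $i$.

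Fix $i$ and put $\phi(x)=x+(x-K)_+/16$. Among the partitions of $Z$ whose non-small parts all lie in $W_i$, let $\mathcal Q$ minimize $\sum_C\phi(d(C))$. Merging the parts of $\mathcal P$ of color $i$ gives a candidate of value at most $\frac{17}{16}(D-2I_i)<D$. By the choice of $\mathcal P$, the partition $\mathcal Q$ must have a non-small part $U=U_i\subseteq W_i$.

To prove (i), suppose that a set $S\supseteq U$ of minimum $d(S)$ is small. For every other part $C$ of $\mathcal Q$, we have $S\setminus C\supseteq U$, so (2) gives $d(C\setminus S)\le d(C)$. Replacing $U$ by $S$, and each other $C$ by $C\setminus S$, gives an admissible partition of smaller value. This is a contradiction.

To prove (ii), split $U$ into $S$ and $S'$. Write $x=o_U(S)$, $x'=o_U(S')$ and $y=c(S,S')$, with $x\ge x'$. Since $x+x'=d(U)>2K$, we have $x>K$. Splitting $U$ is admissible, and $\phi$ is $\frac{17}{16}$-Lipschitz, so

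$$\phi(x+x')\le\phi(x+y)+\phi(x'+y)\le\phi(x)+\phi(x')+\tfrac{17}8y.$$

Here $\phi(x+x')-\phi(x)-\phi(x')=\min\{x',K\}/16$. Thus $y\ge\alpha\min\{x',K\}$, which implies (ii). ■

Both $a$ and $b$ can be sent to these sets, but their paths may share vertices. The next lemma separates them. The idea is to turn on the capacities gradually along a flow, and to stop as soon as a small part of $\rho$ has become linked.

**Lemma 4** *Under (A), there are disjoint sets $A,B\subseteq Z$ and measures $\bar a\le a$, $\bar b\le b$ of mass $\kappa_0$ such that $\bar a$ is linked in $A$ and $\bar b$ is linked in $B$.*

**Proof** *Step 1: two routings.* Let $s\in\{a,b\}$, and let $S$ contain $U_1$ or $U_2$. If $\rho(S)\le1$, then $c(S,Z\setminus S)\ge d(S)/2>K$. Otherwise $c(S,Z\setminus S)\ge s(Z\setminus S)$. In both cases $c(S,Z\setminus S)+s(S)\ge K$.

By max-flow min-cut, a part of $s$ of mass $K$ can therefore be routed to any one of $U_1$, $U_2$ and $U_1\cup U_2$. We stop each path at its first vertex in the target. Its endpoints in $U_i$ then form a measure bounded by $o_{U_i}$.

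First route a part of $a$ to $U_1\cup U_2$. After renaming the two sets, at least half of it reaches $U_1$ inside $H=Z\setminus U_2$. By Lemma 3(ii) and (L3), some measure $g\le\rho$ with $|g|\ge\alpha K/4\ge2\eta$ is linked in $H$.

Next route parts of $a$ and of $b$ to $U_2$, and average the two routings. Cancel directed cycles and decompose into paths again. This gives an acyclic routing $F$ with starting measure $a_1+b_1$, where $a_1\le a$ and $b_1\le b$ have mass $K/2$ each. Its paths stay in $H$ until their last vertex. Write $F(u,v)$ for the weight of the arc from $u$ to $v$.

By (A), every vertex has $\rho(v)\le\eta$. Also, the paths through $v$ have total weight at most $\eta$, because each of them starts in or enters the set that (A) provides for $v$.

*Step 2: turning on the capacities.* List $H$ as $v_1,\dots,v_n$ in a topological order of $F$. Define weights $c_t$ on $H$ that increase continuously from $0$ to $c$. In stage $j\le n$, raise the weight of each pair $\{v_i,v_j\}$ with $i<j$ to $F(v_i,v_j)$. In a final stage, raise all weights to $c$.

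Consider the partitions of $H$ into pieces of $\rho$-mass at most $\eta$. Let $\Lambda(t)$ be the minimum, over these partitions, of the $c_t$-weight between distinct pieces. This function is continuous and starts at zero. At the end, every piece satisfies $c(C,H\setminus C)\ge g(C)$, so $\Lambda\ge|g|/2\ge\eta$.

Fix $t$ with $\Lambda(t)=\eta$, and take an optimal partition with the fewest pieces. Any two pieces have combined mass greater than $\eta$, so there are at most $5/\eta$ pieces. Some two of them, $C$ and $C'$, satisfy $c_t(C,C')\ge2\eta^3/25=2\theta\eta$.

Start with $A=C\cup C'$. While $\rho(A)>\eta$ and $\theta\rho|_A$ is not linked in $A$ for $c_t$, choose a violating cut and remove its lighter side $S$ from $A$. Each removed set satisfies $\rho(S)\le\eta$ and $c_t(S,A\setminus S)<\theta\rho(S)$.

If this process reached $\rho(A)\le\eta$, it would repartition $C\cup C'$ into admissible pieces with weight less than $2\theta\eta$ between them. That contradicts optimality. So it ends with $\rho(A)>\eta$ and with $\theta\rho|_A$ linked in $A$ for $c_t$.

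A vertex that is isolated in $A$ for $c_t$ must have $\rho(v)=0$, by linkedness and because $\rho(v)\le\eta<\rho(A)$. Delete all such vertices from $A$.

*Step 3: few paths meet $A$.* Suppose that $t$ lies in stage $j\le n$. Then $A\subseteq\{v_1,\dots,v_j\}$, and $c_t\ge F$ on all arcs into $v_1,\dots,v_{j-1}$. A path of $F$ that meets $A$ must pass through $v_j$, start in $C\cup C'$, or enter $C\cup C'$ along one of those arcs. These possibilities have weights at most $\eta$, $2\eta$ and $\Lambda(t)=\eta$.

In the final stage, $c_t\ge F$ throughout $H$, and the last two possibilities suffice. In either case, the paths meeting $A$ have weight at most $4\eta$.

From here on the roles of $a$ and $b$ are symmetric, so assume that $a(A)\ge\eta/2$. Then $\theta a|_A$ is linked in $A$ and has mass at least $\kappa_0$. The paths avoiding $A$ route a part of $b_1$, of mass at least $K/2-4\eta\ge K/4$, to $U_2$ inside $B=Z\setminus A$. By Lemma 3(ii) and (L3), a part of $b$ of mass at least $\alpha K/8\ge\kappa_0$ is linked in $B$. Scale both measures down to mass $\kappa_0$. ■

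A *link of width $w$* from a set $Z$ to a disjoint set $Z'$ is a function $0\le e\le c$ on $Z\times Z'$ with total mass $w$. Its marginals on $Z$ and $Z'$ are denoted by $e^-$ and $e^+$. Any measure below one of the marginals can be made the marginal of a smaller link, by scaling rows or columns. We call this *thinning*.

**Proposition 5 (Splitting)** *Let $|a|=|b|=w>0$, and let $a+b+w\mu|_Z$ be linked in $Z$. Assume that every vertex of $Z$ lies in a set $S\subseteq Z$ with*

$$c(S,Z\setminus S)+a(S)+b(S)\le\eta w. \tag{3}$$

*Then there are a partition $Z=Z'\sqcup Z''$, a link $e$ of width $\kappa w$ from $Z'$ to $Z''$, and measures $a'\le a$, $b'\le b$ of mass $\kappa w$, such that*

$$a'+e^-+\kappa w\mu|_{Z'}\ \text{ is linked in }Z',\qquad e^++b'+\kappa w\mu|_{Z''}\ \text{ is linked in }Z''.$$

**Proof** Dividing $c$, $a$ and $b$ by $w$, we may take $w=1$. Take $A,B,\bar a,\bar b$ from Lemma 4, and put $\chi=\kappa_0/6$. Let $c_0$ equal $c$ on pairs inside $A$ or inside $B$, and zero elsewhere. Consider symmetric weights $c_0\le\tilde c\le c$ on $Z$ such that

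$$\tilde c(S,Z\setminus S)+\tfrac13(\bar a+\bar b)(S)\ge\chi\mu(S)\quad\text{for all }S\subseteq Z. \tag{4}$$

The weights $c$ satisfy (4). This is immediate if $(\bar a+\bar b)(S)\ge\kappa_0$. Otherwise, linkedness gives $c(S,Z\setminus S)\ge\min\{\mu(S),\kappa_0\}\ge\chi\mu(S)$.

For $U\subseteq Z$, define

$$J_{\tilde c}(U)=\tilde c(U,Z\setminus U)+\tfrac13\bar a(Z\setminus U)+\tfrac13\bar b(U).$$

Choose $\tilde c$ of minimum total weight subject to (4). The slack in (4) is nonnegative and submodular, so the tight sets are closed under union. Let $S^*$ be the largest one. By minimality, each pair with $\tilde c>c_0$ crosses a tight set, and hence has an end in $S^*$. It follows that every pair of positive weight that crosses $A\cup S^*$ also crosses $S^*$. Therefore

$$J_{\tilde c}(A\cup S^*)\le\tilde c(S^*,Z\setminus S^*)+\tfrac13\bar b(S^*)\le\chi.$$

For the full weights, (L2) gives $c(U,Z\setminus U)\ge\bar a(U)-\bar b(U)$, so $\min_U J_c(U)\ge\kappa_0/3>\chi$. Increase $\tilde c$ continuously toward $c$ until $\min_UJ_{\tilde c}(U)=\chi$. This preserves (4). Let $Z'$ be a minimizer, and let $Z''=Z\setminus Z'$.

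Both $\bar a$ and $\bar b$ are linked in $Z$ for $\tilde c$. The masses $\bar a(Z'')$ and $\bar b(Z')$ are at most $3\chi=\kappa_0/2$, so each is at most $\tilde c(Z',Z'')$. Consequently $\tilde c(Z',Z'')\ge\chi/2$, and $\bar a(Z'),\bar b(Z'')\ge\kappa_0/2$.

Every cut of $Z'$ has a side $S$ with $\bar a(S)\le\kappa_0/2$. Put $x=\tilde c(S,Z'\setminus S)$ and $y=\tilde c(S,Z'')$. Linkedness of $\bar a$ and the inequality $J_{\tilde c}(Z'\setminus S)\ge J_{\tilde c}(Z')$ give

$$\bar a(S)\le x+y,\qquad y+\tfrac13\bar b(S)\le x+\tfrac13\bar a(S).$$

Hence $\bar a(S)\le3x$ and $y+\frac13\bar b(S)\le2x$. Substitution into (4) gives $\chi\mu(S)\le4x$. Adding these bounds shows that

$$\tfrac19\big(\bar a+\tilde c(\cdot,Z'')+\chi\mu\big)\big|_{Z'}$$

is linked in $Z'$. The symmetric statement holds in $Z''$.

Finally, $\kappa=\chi/18$. Obtain $a'$, $b'$ and $e$ by scaling $\bar a|_{Z'}$, $\bar b|_{Z''}$ and $\tilde c|_{Z'\times Z''}$ to mass $\kappa$. Each scaling factor is at most $1/9$, so (L1) completes the proof. ■

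We now fix the parameters. Let $\ell=\ln(4m)$, let $r=2^j$ be the least power of two with $r\ge384\ell^2$, and set

$$N=r+1,\qquad w=\kappa^{2j+2}\Phi/24,\qquad h=\eta w/5.$$

Both $w$ and $h$ are at least $\Phi/(\log m)^{O(1)}$.

**Proposition 6** *At least one of the following holds.*

***Hub.*** *There is a vertex $o$ with $\mu(o)\ge h/2$ such that a mass $h/2$ at $o$ can be routed to $(h/2)\mu$ in $V$.*

***Ring.*** *There is a partition $V=Z_0\sqcup\dots\sqcup Z_N$ with $\mu(Z_0)\ge1/2$. There are links of width $w$, namely $e_0$ from $Z_1$ to $Z_0$, and $e_i$ from $Z_i$ to $Z_{i+1}$ for $1\le i\le N$, where $Z_{N+1}=Z_1$. In each $Z_i$, the sum of $w\mu|_{Z_i}$ and the marginals of the incident links is linked. Every nonzero value of $e_N^+$ is at least $w/(2m)$.*

**Proof** Put $d_0(S)=c(S,V\setminus S)+\Phi\mu(S)$. Suppose that some vertex $o$ has $d_0(S)>h$ for all $S\ni o$. Taking $S=\{o\}$ gives $2\mu(o)>h$. If $S\ni o$ and $\mu(S)\le1/2$, then $c(S,V\setminus S)\ge d_0(S)/2>h/2$. If $\mu(S)>1/2$, then $c(S,V\setminus S)\ge\Phi\mu(V\setminus S)$. In both cases $c(S,V\setminus S)\ge(h/2)\mu(V\setminus S)$, so (L2) gives the hub case.

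Otherwise every vertex lies in a set with $d_0(S)\le h$. We construct the ring in four steps, and verify condition (3) below.

1. The measure $\Phi\mu$ is linked in $V$. Split $V$ using $a=b=(\Phi/3)\mu$. Call the heavier part $Z_0$ and the other part $W$. Orient the resulting link $e_0$ from $W$ to $Z_0$.
2. Split $W$ into $Z_1,Z_2$ using $a=b=e_0^-/2$, obtaining $a'$ on $Z_1$ and a link $e$. Thin $e_0$ so that $e_0^-=a'/2$. Let $e_1=e/2$, and let $e_2$ be its reversal. This is a ring of two clusters with width $\kappa^2\Phi/12$.
3. Split each odd-numbered cluster other than $Z_1$, using the marginals of its incoming and outgoing links as $a$ and $b$. These clusters share no link, so their links can be thinned to match $a'$ and $b'$. Multiply all remaining links by $\kappa$. Then do the same for the previously even-numbered clusters other than $Z_0$. This doubles the number of clusters other than $Z_0,Z_1$, and multiplies the width by $\kappa^2$. Perform this step $j$ times, which leaves width $2w$.
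4. Thin $e_N$ to remove the atoms of $e_N^+$ that are smaller than $w/m$. At least half of its mass remains. Scale all links to width $w$.

By (L1), all steps preserve the required linkedness.

To verify (3), it suffices to show that $a(S),b(S)\le2d_0(S)$ for all $S\subseteq V$ at the time of each split. If $d_0(S)\le h$, the left side of (3) for $S\cap Z$ is then at most $5h=\eta w$, and every width used is at least $w$.

The bound is immediate in step 1. Later, let $w'$ be the current link width, and take a measure of mass $w'/2$ below $w'\mu|_{Z_0}$. Route it to $e_0^+/2$, cross $e_0$ backward, and continue through $Z_1,Z_2,\dots$, using (L2) in each cluster and half of each link. We can stop at half of either marginal of the cluster being split. No cluster or link is used twice. Since the starting measure is at most $\Phi\mu$, the cut condition in (L2) gives the bound. ■

The policy is defined through a circulation $\Gamma$ on $V\times\{0,1\}$. The agent does not remember the paths of any routing. Only their total arc weights are used.

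---

**Algorithm 1** One-Bit Exploration Policy

**Require:** $\mu$, $c$, and a hub or ring from Proposition 6.

**Hub case.** Set $Z_0=V$ and $\varepsilon=h/2$. With bit 1, route a mass $\varepsilon$ at $o$ to $\varepsilon\mu$. With bit 0, use the same paths reversed. Add a *return arc* $(o,0)\to(o,1)$ of weight $\varepsilon$.

**Ring case.** Set $\varepsilon=w/4$, $\mu_i=\mu|_{Z_i}$ and $\lambda_i=\mu(Z_i)/4$. For $i\ge1$, let $a_i$ and $b_i$ be the marginals on $Z_i$ of its incoming and outgoing ring links. Put $a_1^1=a_1$ and $a_1^0=0$. For $i\ge2$, write $a_i=a_i^0+a_i^1$, using the halves of mass $w/2$ chosen in Lemma 8. Use these routings:

| Cluster | With bit 1 | With bit 0 |
|---|---|---|
| $Z_0$ | $\lambda_0e_0^+\to\varepsilon\mu_0$ | the same paths reversed |
| $Z_1$ | $a_1\to\varepsilon\mu_1+\lambda_0e_0^-+(1-\lambda_0-\lambda_1)b_1$ | $\varepsilon\mu_1+\lambda_0e_0^-\to(\lambda_0+\lambda_1)b_1$ |
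| $Z_i,\ i\ge2$ | $a_i^1\to\varepsilon\mu_i+(\frac12-\lambda_i)b_i$ | $a_i^0+\varepsilon\mu_i\to(\frac12+\lambda_i)b_i$ |

Add $\lambda_0e_0$ with bit 1, and its reversal with bit 0. For $1\le i\le N$, let $\pi_i^x$ be the coefficient of $b_i$ in the routing with bit $x$. On the support of $e_i$, set

$$\Gamma\big((u,x),(v,y)\big)=e_i(u,v)\,\pi_i^x\,\frac{a_{i+1}^y(v)}{a_{i+1}(v)},$$

where the index $N+1$ means $1$. The arcs with $i=N$ are the *return arcs*.

**Both cases.** Add an arc $(v,1)\to(v,0)$ of weight $\varepsilon\mu(v)$ for every $v$.

**Execution.** From $s=(v,x)$, move to $s'\ne s$ with probability $\widehat P(s,s')=\Gamma(s,s')/(8\mu(v))$. Otherwise stay at $s$. Record the observation.

---

All the routings exist by (L2). Each source or sink of a routing is matched by added arcs of the same weight, so $\Gamma$ is a circulation. A state $(u,x)$ sends weight at most $c(u,v)$ to the region $v\ne u$, and at most $\mu(u)$ to the other copy of $u$. Thus $\widehat P$ holds with probability at least $3/4$. The distribution $\widehat\mu(v,x)=\mu(v)/2$ is stationary, with off-diagonal flows $\Gamma/16$.

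## 4. Analysis

We start with two standard lower bounds (see Chen et al., 1999). We then show that Algorithm 1 forgets its starting position, and that it also forgets its starting time.

**Proposition 7** *Every finite-memory policy satisfies $\tau_{\rm rel},\tau_{\rm mix}\ge1/(4\Phi^\star)$. On a path with $m\ge3$ and uniform $\mu$, we have $\Phi^\star\ge1/m$, while every policy with $k=1$ has $\tau_{\rm rel}\ge(m^2-1)/12$.*

**Proof** Run the policy in stationarity. Its flows between distinct regions, once symmetrized, form a capacity with the same flow across each cut. Hence some $S$ with $\mu(S)\le1/2$ satisfies $\mathbb P(X_t\notin S\mid X_0\in S)\le t\Phi^\star$ for all $t$. At $t=\tau_{\rm mix}$ this probability is at least $1/4$. For $f=\mathbf 1_S-\mu(S)$, the same inequality gives $\langle f,\widehat P^tf\rangle\ge(1-2t\Phi^\star)\|f\|^2$. These prove the first claim.

On the path, capacity $1/(2m)$ on every edge has conductance at least $1/m$. A memoryless policy on a path is reversible, and the test function $f(v)=v$ bounds its spectral gap by $6/(m^2-1)$. ■

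From now on, $\widehat P$ is the chain of Algorithm 1. Let $\varphi=\varepsilon/8$ be the probability of the transition $(v,1)\to(v,0)$. A *block* is a set $Z_i\times\{x\}$. Let $R$ be $\widehat P$ with the return arcs deleted, and let $R_0$ retain only the transitions within blocks, including holding.

On a block with bit 1, the row sums of $R_0$ are at most $1-\varphi$. On a block with bit 0, we have $\widehat\mu R_0\le(1-\varphi)\widehat\mu$. The Cauchy–Schwarz inequality therefore gives $\|R_0\|\le\sqrt{1-\varphi}$.

The kernel $R$ never moves backward in the order

$$(Z_1,1),\ (Z_0,1),\ (Z_0,0),\ (Z_1,0),\ (Z_2,1),\ (Z_2,0),\ \dots,\ (Z_N,0).$$

In the hub case only the two blocks of $Z_0$ occur. There are at most $M=2N+2$ blocks, so among $M$ consecutive time windows, at least one contains no change of block. Entrywise,

$$R^{Mt}\le\sum_{i=0}^{M-1}R^{it}R_0^tR^{(M-1-i)t}.$$

It follows that

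$$\|R^T\|\le\frac1{4m},\qquad\text{where } T=M\left\lceil\frac2\varphi\ln(4mM)\right\rceil. \tag{5}$$

Note that $1\le\varphi T=O(\ell^3)$.

Let $q$ be the stationary flow through the return arcs, and let $\nu$ be the distribution of their heads under this flow. Then $q\ge\varphi/2$, and $\nu\ge1/(2m)$ on its support. Stationarity gives $\widehat\mu=\widehat\mu R+q\nu$, so

$$\widehat\mu=q\,\nu\sum_{t\ge0}R^t. \tag{6}$$

A *lap* starts in the support of $\nu$ and ends with the next use of a return arc. Let $L(x,y)$ be the probability that a lap from $x$ ends at $y$.

**Lemma 8** *The halves $a_i^0,a_i^1$ can be chosen so that $L(x,y)\ge\nu(y)/2$ for all $x,y$ in the support of $\nu$.*

**Proof** In the hub case $\nu$ is a point mass, and there is nothing to prove. In the ring case, identify $\nu$ with $a_1/w$ and start a lap at $\xi_1\sim\nu$. Let $\xi_{i+1}$ be the region reached when the lap crosses $e_i$, for $1\le i\le N$. The bit on arrival is drawn according to this region alone, so $\xi_1,\dots,\xi_{N+1}$ is a Markov chain.

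Each of these links is crossed exactly once. By (6), the arc used to cross it has distribution $\Gamma/w$. In particular $\xi_i\sim a_i/w$. Moreover, for $i\ge2$ and given $\xi_{i+1}$, the agent leaves $Z_i$ with bit 1 with probability $\frac12-\lambda_i\ge\frac14$. In that event it also entered $Z_i$ with bit 1.

Let $u_i(y)\in\mathbb R^V$ be the conditional distribution of $\xi_1$ given $\xi_i=y$. With $|\cdot|_2$ the Euclidean norm, put

$$\psi_i=\mathbb E\,|u_i(\xi_i)-\nu|_2^2\le1.$$

For $i\ge2$, the map $u_i$ depends only on the choices made in $Z_0,\dots,Z_{i-1}$. We can therefore choose the halves successively.

Let $f(y)$ be the inner product of $u_i(y)$ with a standard Gaussian vector. The variance of $f(\xi_i)$ is a Gaussian quadratic form with mean $\psi_i$ and second moment at most $3\psi_i^2$. By the Paley–Zygmund inequality, it is at least $\psi_i/2$ with probability at least $1/12$. By a union bound, with probability at least $15/16$,

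$$(f(y)-f(y'))^2\le4\ell\,|u_i(y)-u_i(y')|_2^2\quad\text{for all }y,y'.$$

Fix $f$ with both properties, and subtract a median of $f(\xi_i)$. After changing its sign if necessary, $\mathbb E f(\xi_i)_+^2\ge\psi_i/4$. Choose $a_i^1\le a_i$ of mass $w/2$ and supported where $f\le0$.

Given $\xi_{i+1}$, let $\xi'$ be an independent copy of $\xi_i$. The choice of $a_i^1$ gives $\mathbb P(f(\xi')\le0\mid\xi_{i+1})\ge1/4$. The Markov property gives $u_{i+1}(\xi_{i+1})=\mathbb E[u_i(\xi_i)\mid\xi_{i+1}]$. Hence

$$\psi_i-\psi_{i+1}=\tfrac12\mathbb E\,|u_i(\xi_i)-u_i(\xi')|_2^2\ge\frac{\mathbb E(f(\xi_i)-f(\xi'))^2}{8\ell}\ge\frac{\mathbb Ef(\xi_i)_+^2}{32\ell}\ge\frac{\psi_i}{128\ell}.$$

After $r$ clusters, $\psi_{N+1}\le e^{-3\ell}=(4m)^{-3}$. For $x,y$ in the support of $\nu$, this yields

$$|u_{N+1}(y)(x)-\nu(x)|\le\sqrt{2m\psi_{N+1}}\le\frac1{4m}\le\frac{\nu(x)}2.$$

Bayes' rule completes the proof. ■

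**Lemma 9** *Let $n=641T$. Every complex function $g$ on $V\times\{0,1\}$ satisfies*

$$\|g-\Pi g\|\le2\max_{t\le n}\|g-\widehat P^tg\|.$$

**Proof** Let $\sigma$ be the time of the first use of a return arc. By (5), $\mathbb E_{\widehat\mu}\sigma\le2T$. By (6),

$$q\,\mathbb E_\nu(\sigma-T)_+=\widehat\mu R^T\mathbf 1\le\frac1{4m}.$$

Thus every $x$ in the support of $\nu$ satisfies $\mathbb E_x\sigma\le T+1/(2q)\le2T$.

After each complete lap, say from $x$ to $y$, stop with probability $\nu(y)/(2L(x,y))$. Lemma 8 makes this a valid probability. Each lap is the last one with probability $1/2$, and the stopped state has distribution $\nu$. The mean stopping time is at most $4T$ from the support of $\nu$, and at most $6T$ from $\widehat\mu$.

Let $n_0=640T$ and $\mathcal A=n_0^{-1}\sum_{t<n_0}\widehat P^t$. Shifting a time average by a stopping time changes it in total variation by at most the mean shift divided by $n_0$. Comparing both distributions with $\nu\mathcal A$, we obtain

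$$\|\mathcal A(x,\cdot)-\widehat\mu\|_{\rm TV}\le10T/n_0=1/64$$

for $x$ in the support of $\nu$.

Each row of $\widehat P^T-R^T$ is a mixture, of total mass at most one, of rows $\widehat P^t(x,\cdot)$ with such $x$. Since $\widehat P$ commutes with $\mathcal A$, the operator $(\widehat P^T-R^T)(\mathcal A-\Pi)$ has norm at most $1/32$ on $L^\infty$. Its norm on $L^1(\widehat\mu)$ is at most $2$. By Riesz–Thorin interpolation, its norm on $L^2(\widehat\mu)$ is at most $1/4$.

Together with (5), this gives $\|\widehat P^T\mathcal A-\Pi\|\le1/2$. Consequently $\|g-\Pi g\|\le2\|g-\widehat P^T\mathcal Ag\|$. The operator $\widehat P^T\mathcal A$ is an average of powers $\widehat P^t$ with $t\le n$, which proves the claim. ■

Lemma 9 controls time averages, but it does not exclude a nearly periodic motion around the ring. The cluster $Z_0$ rules this out. There the two copies are reversals of each other, and an oscillation would have to advance in both directions at once.

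**Lemma 10** *Let $\gamma=10^{-6}/(\varphi n^2)$. For every complex $z$ with $|z|=1$ and every complex $f$ with $\Pi f=0$,*

$$\|\widehat Pf-zf\|\ge\gamma\|f\|.$$

**Proof** Suppose that $\|f\|=1$ and $\zeta=\|\widehat Pf-zf\|<\gamma$. Since $\varphi n\ge1$, both $n\zeta$ and $\zeta/\varphi$ are at most $10^{-6}$. We have $\|\widehat P^tf-z^tf\|\le t\zeta$, so the stationary chain satisfies

$$\mathbb E\,|f(\widehat X_t)-z^tf(\widehat X_0)|^2=2-2\operatorname{Re}\langle\widehat P^tf,z^tf\rangle\le2t\zeta. \tag{7}$$

For $g=|f|$, this implies $\|g-\widehat P^tg\|\le\sqrt{2t\zeta}$. Lemma 9 gives $\|g-\Pi g\|\le0.1$, and hence $\Pi g\ge0.9$. The block $Z_0\times\{1\}$ has mass at least $1/4$, so the restriction of $f$ to it has norm at least $0.45-0.1>1/3$.

Let $Q$ be the restriction of $\widehat P$ to this block. Its row sums equal $1-\varphi$. The restriction to $Z_0\times\{0\}$ is the $\mu$-adjoint of $Q$. Off the diagonal this holds by construction. On the diagonal it holds because the $\Gamma$-outflow of $(v,0)$ equals the inflow of $(v,1)$, which equals the outflow of $(v,1)$.

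Fix $1\le t\le t_0=\lfloor1/(2\varphi)\rfloor$, and let $\omega(u,v)=\frac12\mu(u)Q^t(u,v)$ on $Z_0\times Z_0$. Both marginals of $\omega$ are at most $\mu/2$, and the first is at least $\mu/4$. Write $f_x(v)=f(v,x)$. Then

$$\begin{aligned}z(1-z^{2t})f_1(u)={}&z^{t+1}\big[f_1(v)-z^tf_1(u)\big]+\big[f_0(u)-z^tf_0(v)\big]\\&+z^t\big[f_0(v)-zf_1(v)\big]-\big[f_0(u)-zf_1(u)\big].\end{aligned}$$

Restrict (7) to trajectories that stay in one block of $Z_0$. This bounds the $L^2(\omega)$ norm of each of the first two brackets by $\sqrt{\zeta/\varphi}$. Restrict the one-step case of (7) to the transitions $(v,1)\to(v,0)$. This bounds each of the last two by $\sqrt{2\zeta/\varphi}$. The function $f_1(u)$ has norm at least $1/(3\sqrt2)$. Therefore

$$|1-z^{2t}|\le21\sqrt{\zeta/\varphi}<1\qquad(1\le t\le t_0).$$

Write $z^2=e^{\mathrm i\vartheta}$ with $|\vartheta|\le\pi$. Induction on $t$ gives $t|\vartheta|\le\pi/3$ for all $t\le t_0$. Thus $t_0|\vartheta|\le2|1-z^{2t_0}|$. Since $t_0\ge1/(4\varphi)$,

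$$|z^2-1|\le168\sqrt{\zeta\varphi}\le0.168/n.$$

The holding transitions in (7) give $\frac34|1-z|^2\le2\zeta$. Hence $|1+z|\ge1$, and so $|z-1|\le0.168/n$. Lemma 9, now applied to $f$, gives $1\le2n(\zeta+|z-1|)<1$, a contradiction. ■

**Theorem 11 (One bit suffices)** *There is an absolute constant $C$ with the following property. Let $G$ be a connected undirected graph on $m\ge2$ vertices, let $\mu$ be a positive probability vector, and let $c$ be a capacity with conductance $\Phi>0$. Then there is a policy with two memory states and stationary distribution $\widehat\mu(v,x)=\mu(v)/2$ such that*

$$\tau_{\rm rel}\le\frac{C\ln^C(4m)}{\Phi},\qquad \tau_{\rm mix}\le\frac{C\ln^C(4m)}{\Phi}\,\ln\frac1{\mu_{\min}}.$$

*Its stationary flow from $u$ to $v\ne u$ is at most $c(u,v)$. In particular, the answer to Problem 1 is $k=2$.*

**Proof** We pass from Lemma 10 to decay by a discrete version of the resolvent argument of Wei (2021). Let $\Pi f=0$ and $f^{(t)}=\widehat P^tf$. Put $s=\lceil4/\gamma\rceil$ and $y_t=\min\{t,2s-t\}$ for $0\le t\le2s$. For $|z|=1$,

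$$(\widehat P-z)\sum_{t=0}^{2s}y_tf^{(t)}z^{-t}=\sum_{t=1}^{2s}(y_{t-1}-y_t)f^{(t)}z^{1-t}.$$

Apply Lemma 10 and integrate over the unit circle. Parseval's identity gives

$$\gamma^2\sum_ty_t^2\|f^{(t)}\|^2\le2s\|f\|^2.$$

The norms $\|f^{(t)}\|$ are nonincreasing, and $\sum_ty_t^2\ge2s^3/3$. Thus $\|f^{(2s)}\|^2\le3\|f\|^2/(\gamma s)^2\le\|f\|^2/4$. The chain is therefore irreducible and aperiodic, and

$$\tau_{\rm rel}\le\frac{10}\gamma=\frac{10^7(\varphi n)^2}{\varphi}.$$

Here $\varphi n=O(\ell^3)$ and $\varphi\ge h/16$, which proves the first bound. The second follows from (1). The flow from $u$ to $v$ is at most $2c(u,v)/16$.

Finally, choose $c$ with $\Phi(c)=\Phi^\star$. Proposition 7 shows that the resulting policy is within a polylogarithmic factor of every finite-memory policy, and that $k=1$ does not suffice. ■

Following the constants gives a power of $\ln(4m)$ below $300$.

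A *lift* of a chain $P$, in the sense of Chen et al. (1999), must reproduce the stationary flows $\mu(u)P(u,v)$ exactly. One more copy can carry the flow that Algorithm 1 leaves unused.

**Corollary 12** *Let $P$ be an irreducible $\mu$-reversible chain on $m\ge2$ states, with $P(v,v)\ge1/2$ and conductance $\Phi$. Then $P$ has a lift with three copies of each state that satisfies the relaxation and mixing bounds of Theorem 11, with a larger absolute constant.*

**Proof** Apply Algorithm 1 to the off-diagonal flows $c$ of $P$. Give copies $0,1,2$ the masses $\mu/8,\mu/8,3\mu/4$. On copies 0 and 1, keep the off-diagonal transition probabilities of $\widehat P$. Their flows between distinct regions form a circulation $c_1\le c$ on $V$. Give copy 2 the flows $c-c_1$.

Add the transition $(v,1)\to(v,2)$ with probability $\gamma$, and its reverse with probability $\gamma/6$. Assign all remaining probability to holding. The resulting chain $\widetilde P$ has the stated stationary distribution, is a lift of $P$, and holds with probability at least $1/4$.

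Let $f$ have mean zero and norm one for this distribution, let $|z|=1$, and suppose that $\zeta=\|\widetilde Pf-zf\|\le\gamma$. The one-step case of (7) also holds for $\widetilde P$. Restricting it to holding and to the added transitions gives

$$|z-1|=O(\sqrt\zeta),\qquad \|f_2-f_1\|_{L^2(\mu)}=O(\sqrt{\zeta/\gamma}).$$

Let $f'$ be the restriction of $f$ to copies 0 and 1. On these copies, $\widetilde Pf-\widehat Pf'$ equals $0$ and $\gamma(f_2-f_1)$, respectively. Hence $\|\widehat Pf'-zf'\|=O(\sqrt{\gamma\zeta})$.

The orthogonal projection $\Pi$ commutes with $\widehat P$, so Lemma 10 gives $\|f'-\Pi f'\|=O(\sqrt{\zeta/\gamma})$. Thus $f$ is within $O(\sqrt{\zeta/\gamma})$ of a constant. Its distance from the constants is one, so $\zeta=\Omega(\gamma)$. The proof of Theorem 11 now applies to $\widetilde P$. ■

We next answer Problem 2, using the allocation proposed by Raghavan and Johansson (2026).

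**Corollary 13** *Given $\beta_v\in(0,1]$, let $\mathcal H=\sum_v\beta_v^{-2}$ and $\mu(v)=\beta_v^{-2}/\mathcal H$. There is a one-bit policy that, from any initial state and with probability at least $1-\delta$, yields estimates with $|\widehat p_v-p_v|\le\beta_v$ for all $v$ after*

$$O\left(\frac{\ln^C(4m)\,\ln(1/\mu_{\min})}{\Phi^\star}\;\mathcal H\,\ln\frac{3m}\delta\right)$$

*steps. On this event, comparison with $1/2$ correctly labels every region with $|p_v-1/2|>\beta_v$.*

**Proof** Use Theorem 11 with $\Phi=\Phi^\star$, and take $t$ as in (1). At each positive multiple of $t$, given the history up to the preceding multiple, the agent is at $v$ with probability at least $\mu(v)/2$.

Over $\lceil16\mathcal H\ln(3m/\delta)\rceil$ multiples, its number of visits to $v$ dominates a binomial variable with mean at least $8\beta_v^{-2}\ln(3m/\delta)$. By the Chernoff bound, there are at least $n_v=\lceil\beta_v^{-2}\ln(3m/\delta)\rceil$ visits, except with probability $\delta/(3m)$.

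Let $\widehat p_v$ be the mean of the first $n_v$ observations at $v$. By Hoeffding's inequality, its error exceeds $\beta_v$ with probability at most $2\delta/(3m)$. A union bound finishes the proof. ■

This bound has the same form as the mixing-time bound of Raghavan and Johansson (2026). Its mixing factor is now optimal, up to logarithms, under motion constraints. The single bit is the memory used for motion; the estimator keeps its own counts. We do not claim that minimizing the mixing time is always the fastest way to label the regions.

Table 1 compares the constructions. The two earlier lifts measure mixing by stopping rules. They also have advantages that ours lack: they are explicit, and they apply to non-reversible base chains.

| Strategy | Number of transitions | Mixing time |
|---|---|---|
| Memoryless reversible | $O(\lvert E\rvert)$, on $m$ states | $\widetilde O(1/\Phi^2)$ |
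| Chen et al. (1999) | $\Omega(m^2/\Phi)$ | $\widetilde O(1/\Phi)$ |
| Jung et al. (2010) | $\widetilde O(\lvert E\rvert/\Phi)$ | $\widetilde O(1/\Phi)$ |
| Theorem 11 (flows at most $c$) | $O(\lvert E\rvert)$, on $2m$ states | $\widetilde O(1/\Phi)$ |
| Corollary 12 (exact flows) | $O(\lvert E\rvert)$, on $3m$ states | $\widetilde O(1/\Phi)$ |

Table 1: Size and speed of the constructions. The notation $\widetilde O$ hides powers of $\log(1/\mu_{\min})$. The size in the second row is as reported by Jung et al. (2010).

## 5. Conclusion and Future Work

We determined the memory needed for nearly fastest mixing when an agent moves on an undirected graph and may stay in place. One bit achieves the relaxation time of any finite memory up to a polylogarithmic factor, for every positive target distribution, whereas memoryless policies can be quadratically slower. Lemmas 3 and 4 use exactly optimal partitions, so an efficient construction and a practical power of the logarithm are the most immediate next steps. We have not treated directed graphs, uncertain actuation, or exact lifts with two copies. We have also kept the graph and the target distribution fixed. Updating the ring as regions are labeled and removed would connect the construction to adaptive elimination.
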